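# Characterising Monotone Evolvability via Margin Complexity for Distribution-Independent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolvability models mutation and selection as a restricted form of learning (Valiant, 2009). An evolution algorithm is *monotone* if, wherever it starts, it never does worse than it did at the start. Under the quadratic loss, every class learnable from statistical queries over a fixed distribution evolves monotonically (Feldman, 2012). When one algorithm must handle all distributions, the most general known result covers classes with a large-margin embedding (Feldman, 2011). It has remained open which other classes evolve monotonically.

We answer this question for deterministic real-valued hypotheses. Running time aside, a class closed under negation is monotonically evolvable over all distributions if and only if its margin complexity is polynomial. For strictly monotone evolution, the equivalence holds for every class.

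The standard model uses one representation class for all accuracies, and we show that this requirement matters. If the representations may depend on the accuracy, then decision lists evolve monotonically in polynomial time, despite their exponential margin complexity. In that model, however, monotone evolvability is not closed under unions: decision lists and majorities each evolve monotonically, but their union does not.

## 1 Introduction

### 1.1 Evolvability

In the model of Valiant (2009), an organism computes a hypothesis $\varphi:X\to[-1,1]$. Its environment consists of an unknown target $f:X\to\{\pm1\}$ from a class $C$ and an unknown distribution $D$ on $X$. In each generation, a mutator proposes variants of the current hypothesis, and selection keeps one of them according to estimates of the loss. We use the quadratic loss

$$L(\varphi)=\mathbb E_{x\sim D}\,\frac{(f(x)-\varphi(x))^2}{4}.$$

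The class is evolvable if polynomial resources suffice to reach loss $\varepsilon$ from every initial hypothesis. Throughout this paper, the same algorithm must succeed for every $D$.

### 1.2 Monotone Evolution

Under the quadratic loss, every class learnable from statistical queries (SQ; Kearns, 1998) is evolvable (Feldman, 2009). The simulation behind this result lets the loss increase, so that the lineage can restart from a known state. Monotone algorithms avoid this unnatural behaviour. Strictly monotone ones also tolerate drifting targets (Kanade, Valiant and Vaughan, 2010).

Feldman (2012) made the simulation monotone for each fixed distribution and left its distribution-independent extension open. He obtained that extension for disjunctions, and then for every class that embeds into halfspaces with an inverse-polynomial margin (Feldman, 2011). This leaves out basic SQ-learnable classes such as decision lists. We ask exactly which classes can evolve monotonically over all distributions.

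### 1.3 Contributions

We consider deterministic real-valued hypotheses, as used by the monotone algorithms above, and prove three results.

1. **A characterisation (Theorem 1).** Strictly monotone evolvability is equivalent to polynomial margin complexity. For classes closed under negation, so is monotone evolvability. The lower bound allows arbitrary representations, neutral mutations and unlimited computation.
2. **Tuning the representations adds power (Theorem 2).** By Theorem 1, decision lists do not evolve monotonically in the standard model. They do so in polynomial time once a single number in the representation may depend on $\varepsilon$.
3. **The tuned model is not closed under unions (Theorem 3).** Hence no parameter that stays polynomial under unions can characterise it.

### 1.4 Related Works

#### Evolvability and Statistical Queries

Feldman (2008) identified evolvability under the Boolean loss with learning from correlational queries. He deduced that decision lists are not evolvable over all distributions with that loss. Later lower bounds also go through query complexity, including those for conjunctions (Feldman, 2011) and monotone DNF formulas (Foroughmand-Araabi and Goliaei, 2026). Query lower bounds cannot give our results, because the classes that we separate are SQ-learnable.

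Michael (2012) evolved decision lists monotonically over the uniform distribution, using a quadratic loss scaled according to the accuracy. Kanade, Valiant and Vaughan (2010) showed that the general simulation for the Boolean loss need only lose $\varepsilon$ in performance. They also removed the dependence of its representations on $\varepsilon$. Theorems 1 and 2 show that this dependence cannot be removed in our setting.

#### Margin Complexity as a Barrier

We use the known duality between margins and correlations (Linial and Shraibman, 2009). Daniely and Feldman (2019) showed that margin complexity limits non-interactive locally private learning of classes closed under negation. From them we take the idea of making a target indistinguishable from its negation. Malach, Kamath, Abbe and Srebro (2021) showed that if gradient descent learns from an unbiased initialisation, then the tangent kernel has a non-trivial advantage. Lemma 2 carries this idea from the zero prediction to all unsaturated predictions, and to runs with neutral mutations.

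The proof of Theorem 3 cancels low-degree Fourier coefficients by reweighting, as in Feldman (2011). It also derives a sampling property from hypercontractivity, in the spirit of Klartag and Regev (2011).

## 2 Preliminaries

### 2.1 Notations

The domain $X$ is finite, and all objects depend on a size parameter $n$. For a possibly signed measure $\mu$ on $X$, we write $\mu[g]=\sum_x\mu(x)g(x)$. The uniform distribution is $U$, the indicator of a set $A$ is $1_A$, and $\operatorname{sgn}(0)=1$. The pointwise loss $\ell(y,z)=(y-z)^2/4$ lies in $[0,1]$ and is $1$-Lipschitz in $z\in[-1,1]$. It satisfies

$$4\ell(y,z+\Delta)-4\ell(y,z)=\Delta^2-2(y-z)\Delta. \tag{1}$$

**Definition 1 (Margin).** The margin $\gamma(C)$ is the largest $\gamma$ for which there are Euclidean vectors $\Phi(x)$ of norm at most $1$ and unit vectors $w_f$ with $f(x)\langle w_f,\Phi(x)\rangle\ge\gamma$ for all $f\in C$ and $x\in X$. The margin complexity of $C$ is $1/\gamma(C)$.

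**Definition 2 (Hard family).** A $\delta$-hard family for $C$ is a finitely supported random pair $(f,D)$, with $f\in C$ and $D$ of full support, such that $\mathbb E\,|D[fg]|\le\delta$ for every fixed $g:X\to[-1,1]$. Its mean marginal is $\bar D=\mathbb E\,D$.

Every class has a $2\gamma(C)$-hard family (Lemma 5).

### 2.2 Evolution Algorithms and Monotonicity

A representation class is a set $R$ in which each $r$ names a function $\varphi_r:X\to[-1,1]$. Several representations may name the same function, so a representation can store extra information. We write $L(r)$ for $L(\varphi_r)$ and $\varphi_0$ for $\varphi_{r_0}$.

> **Algorithm 1: A run from $r_0\in R$**
>
> For a fixed number of generations $i=1,2,\dots$:
> 1. The mutator sees the parent $r_{i-1}$, but not the environment. It draws a non-empty ordered list of candidates in $R$.
> 2. Selection marks each candidate as beneficial, neutral or deleterious.
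> 3. If there is a beneficial candidate, $r_i$ is one of them. Otherwise $r_i$ is the first neutral candidate, or the parent if there is none.

The *budget* $N$ bounds the total number of candidates in a run. We need only one property of the marks, stated for a parameter $\tau>0$.

> **(A):** Every candidate $r$ with $D[\,|\varphi_r-\varphi_{r_{i-1}}|\,]\le\tau$ is marked neutral.

Valiant's rule marks a candidate neutral when its empirical loss differs from the parent's by less than a tolerance. Lemma 4 shows that this rule fits Algorithm 1 and satisfies (A) with inverse-polynomial $\tau$. If the candidates share a sample, as in Kanade, Valiant and Vaughan (2010), this holds for every sample size. If their samples are independent, it holds once the samples are large enough to resolve the tolerance.

**Definition 3 (Monotonicity).** An algorithm with budget $N$ is *$\varepsilon$-monotone* for $C$ with parameters $(N,\tau)$ if, for every $f\in C$, every $D$ and every $r_0\in R$, the following hold together with probability at least $3/4$:

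- property (A) holds throughout the run;
- $L(r_i)\le L(r_0)$ for all $i$;
- the final loss is at most $\varepsilon$.

It is *$\varepsilon$-strict* if the first two conditions are replaced by the following one: every generation that starts with loss above $\varepsilon$ lowers the loss by at least $\tau$.

Decreasing $\tau$ preserves both properties, so we always assume $\tau\le\varepsilon$.

**Definition 4 (Evolvability).** A class is *monotonically evolvable* if a single $R$ carries, for every $\varepsilon\in(0,1/10]$, an $\varepsilon$-monotone algorithm with $N$ and $1/\tau$ polynomial in $n$ and $1/\varepsilon$. It is *strictly evolvable* if the same holds with $\varepsilon$-strict algorithms. We add *with tuned representations* if $R$ may depend on $\varepsilon$.

In all cases the mutator may depend on $\varepsilon$. Using a single $R$ is the standard convention (Feldman, 2011, Definitions 2.1 and 2.3). We impose no bound on running time unless we say so.

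## 3 Monotone Evolution and Margin Complexity

### 3.1 Twin Environments and the Blind Run

A local minimum does not by itself defeat a monotone algorithm. The survival of a neutral candidate can reveal information about $D$, and the representation can record it. We rule this out by comparing runs in two environments with a run that sees no environment.

Fix $r_0$ and a set $T\subseteq R$ containing it. The *blind run* starts at $r_0$, draws lists from the mutator, and always moves to the first candidate in $T$. It keeps the parent if there is no such candidate.

Consider two environments $(f_\sigma,D_\sigma)$, $\sigma\in\{\pm1\}$, with losses $L_\sigma$. A representation $r$ is *near* if $D_\sigma[\,|\varphi_r-\varphi_0|\,]\le\tau/2$ for both $\sigma$. It is *harmful* in environment $\sigma$ if $L_\sigma(r)>L_\sigma(r_0)$. It is *regular* if the following three statements hold:

- **(R1)** If $r\in T$, then $r$ is near.
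- **(R2)** If $r$ is not near, then it is harmful in both environments.
- **(R3)** If $r\notin T$, then it is harmful in at least one environment.

**Lemma 1.** *Suppose $L_\sigma(r_0)\ge2\varepsilon$ for both $\sigma$. Suppose the algorithm is $\varepsilon$-monotone for a class containing $f_{+1}$ and $f_{-1}$, or $\varepsilon$-strict for a class containing $f_{+1}$. Then the blind run lists an irregular candidate with probability at least $1/2$.*

### 3.2 Analysis of Monotone Evolution

We call an algorithm *$\varepsilon$-admissible* for $C$ if it is $\varepsilon$-strict, or if it is $\varepsilon$-monotone and $C$ is closed under negation. In the next two lemmas, $C$ has a $\delta$-hard family with mean marginal $\bar D$.

The first lemma says that high accuracy forces every hypothesis in $R$ to be almost Boolean.

**Lemma 2.** *Let $0<\eta\le1/2$. Suppose $R$ carries an $(\eta^2/8)$-admissible algorithm with parameters $(N,\tau)$. Then every $r\in R$ satisfies*

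$$\bar D\big(|\varphi_r|\le1-\eta\big)\le\sqrt{\frac{512\,N\delta}{\eta\tau^2}}.$$

The second says that even constant accuracy requires a hypothesis that is noticeably non-Boolean.

**Lemma 3.** *Suppose $R$ carries a $(1/30)$-admissible algorithm with parameters $(N,\tau)$, and let $\kappa=\tau^2/(10^5N^2)$. If $\delta\le\kappa$, then some $r\in R$ satisfies $\bar D[\,1-|\varphi_r|\,]>\kappa$.*

**Theorem 1 (Main Result).** *For every class $C$, the following are equivalent:*

*(a) $1/\gamma(C)$ is bounded by a polynomial in $n$;*

*(b) $C$ is strictly evolvable.*

*If $C$ is closed under negation, they are also equivalent to:*

*(c) $C$ is monotonically evolvable.*

*Sketch of Proof.* Full proofs of all statements are in the appendix. Suppose a hypothesis is unsaturated on a set of noticeable mass. We reweight a hard environment on that set so that the hypothesis appears to be the conditional mean of the label. Any change on the set then harms either $f$ or $-f$, and the algorithm cannot tell which. This gives Lemma 2.

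If all hypotheses are almost Boolean, the only substantial mutations are sign changes. We make these harmful by adding weight where the initial sign is correct. This gives Lemma 3. The two lemmas apply to the same $R$ at two different accuracies, and they contradict each other unless $\gamma(C)$ is inverse-polynomial. The converse is a variant of the algorithm of Feldman (2011). ∎

Thus, for classes closed under negation, neutral mutations and elaborate representations add no power. A fixed embedding followed by Perceptron-like mutations handles every class that can evolve monotonically.

Let $\mathrm{DL}$ be the class of decision lists over the literals of $\{\pm1\}^n$. It is closed under negation and efficiently SQ-learnable (Kearns, 1998). It also satisfies

$$\gamma(\mathrm{DL})\le2^{-\Omega(n^{1/3})} \tag{2}$$

(Buhrman, Vereshchagin and de Wolf, 2007; see Daniely and Feldman, 2019, for this formulation). By Theorem 1, no class containing $\mathrm{DL}$ is monotonically evolvable. In particular, with deterministic hypotheses, the fixed-distribution theorem of Feldman (2012) has no distribution-independent analogue.

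## 4 Results for Tuned Representations

Theorem 1 uses the same representations at two accuracies. We now examine what happens when they may differ.

### 4.1 Decision Lists

A representation is a pair $(h,c)$. Here $h$ is a Boolean function, stored as an ordered list of subcubes with labels, and $c$ is a subcube that fixes $|c|$ variables. A *half* of $c$ is a subcube obtained by fixing one more variable. With $\alpha=\varepsilon/(16n)$, the hypothesis is

$$\varphi_{h,c}=(1-u_c)\,h,\qquad u_c=\alpha\Big(1_c+\frac{|c|}{4n}\Big).$$

The term $u_c$ expresses a small doubt about $h$. Doubt lowers the loss to first order on the errors of $h$, and raises it only to second order elsewhere. Selection therefore favours small subcubes that contain most of the errors.

> **Algorithm 2: Mutator for decision lists**
>
> Given $(h,c)$, list the parent first, followed by:
> 1. the pair $(h,X)$;
> 2. the pair $(h,c')$ for each half $c'$ of $c$;
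> 3. every pair $(h',c)$ in which $h'$ overwrites $h$ by a constant on $c$ or on one half of $c$.

**Theorem 2.** *With tuned representations, $\mathrm{DL}$ is monotonically and strictly evolvable. The algorithm uses $O(n^2/\varepsilon^2)$ generations of $O(n)$ candidates. Its running time is polynomial in $n$, $1/\varepsilon$ and the size of $r_0$.*

*Sketch of Proof.* If no change of $c$ helps, then $c$ and all its halves contain a noticeable share of the errors. As in Rivest (1987), the target is constant on one of these subcubes. Overwriting $h$ there removes errors and creates none. ∎

### 4.2 Decision Lists Together with Majorities

Let $\mathrm{MAJ}$ consist of the functions that equal $1$ exactly when $\theta\cdot x\le s$, for $\theta\in\{\pm1\}^n$ and $s\in\mathbb R$. These are halfspaces with margin $\Omega(1/n)$, so they evolve monotonically in polynomial time (Feldman, 2011).

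**Theorem 3.** *Even with tuned representations, $\mathrm{DL}\cup\mathrm{MAJ}$ is neither monotonically nor strictly evolvable.*

*Sketch of Proof.* By Lemma 2, the decision lists force every hypothesis to be almost Boolean. We start from a mostly negative hypothesis whose doubt is nearly maximal. We then build a majority environment in which changing signs is harmful and moving the doubt around gains only a negligible amount. ∎

## 5 Conclusion and Discussion

With deterministic hypotheses and the quadratic loss, margin complexity determines which classes evolve monotonically over all distributions. Tuned representations give a strictly stronger model, but that model is not closed under unions.

Our results have four limitations.

- They do not cover hypotheses that are both real-valued and randomised, which some formulations of the model allow.
- Assumption (A) does not cover independent samples that are too small to resolve the tolerance.
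- We do not know whether statement (c) of Theorem 1 needs closure under negation.
- The characterisation concerns statistical resources. Its positive direction runs in polynomial time when the embedding does.

The second and third limitations do not affect strict evolvability. Natural next steps are to characterise the tuned model and to treat other loss functions.

## A Appendix

### A.1 Summary of Results

The table records monotone evolvability over all distributions, with deterministic hypotheses and the quadratic loss.

| Class | One representation class | Tuned representations |
|---|---|---|
| Polynomial margin complexity | Yes (Feldman, 2011) | Yes |
| Any other class closed under negation | No (Theorem 1) | Depends on the class |
| $\mathrm{DL}$ | No (Theorem 1) | Yes (Theorem 2) |
| $\mathrm{DL}\cup\mathrm{MAJ}$ | No (Theorem 1) | No (Theorem 3) |

### A.2 Technical Lemmas

**Lemma 4.** *Consider Valiant's selection rule with tolerances at least $t$, measured in units of loss. It is an instance of Algorithm 1. Property (A) holds throughout a run with probability at least $19/20$ in each of the following cases:*

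1. *The parent and the candidates of a generation share one fresh sample of any size, and $\tau=t/(20N)$.*
2. *Every estimate uses at least $8t^{-2}\ln(80N)$ examples, and $\tau=t/4$.*

*Proof.* The rule chooses among neutral candidates in proportion to weights supplied by the mutator. Equivalently, order the candidates by independent exponential clocks with these rates, and take the first neutral one. In versions where an empty choice ends the run in failure, keeping the parent can only help.

In case 1, the empirical losses of a candidate and its parent differ by at most the sample mean of $|\varphi_r-\varphi_{r_{i-1}}|$. If this mean has expectation at most $\tau$, it reaches $t$ with probability at most $\tau/t$. A union bound over $N$ candidates gives the claim.

In case 2, there are at most $2N$ estimates. By Hoeffding's inequality, all are accurate to $t/4$ with probability at least $19/20$. A candidate within distance $\tau$ then has an estimated loss difference of at most $3t/4$. ∎

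The usual definitions allow failure probability $\varepsilon$ for convergence and $\varepsilon$ for monotonicity. Since $2\varepsilon+1/20\le1/4$, they imply Definition 3 in both cases of Lemma 4.

**Lemma 5.** *Every class $C$ has a $2\gamma(C)$-hard family.*

*Proof.* Let $\mathcal K$ be the convex hull of the matrices $gg^{\mathsf T}$ with $g\in[-1,1]^X$. Let $\mathcal V$ be the convex hull of the matrices $vv^{\mathsf T}$, where $v(x)=f(x)D(x)$ for some $f\in C$ and some distribution $D$. Both sets are compact, so the minimax theorem gives

$$\max_{K\in\mathcal K}\min_{V\in\mathcal V}\langle K,V\rangle=\min_{V\in\mathcal V}\max_{K\in\mathcal K}\langle K,V\rangle=:\gamma_0^2 .$$

An optimal $K$ is the Gram matrix of vectors $\Phi(x)$ of norm at most $1$, and $\|D[f\Phi]\|\ge\gamma_0$ for all $f$ and $D$. For a given $f$, let $p$ be the point of least norm in the convex hull of the vectors $f(x)\Phi(x)$. Then $\langle p,f(x)\Phi(x)\rangle\ge\|p\|^2\ge\gamma_0\|p\|$ for all $x$. Hence $\gamma_0\le\gamma:=\gamma(C)$.

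An optimal $V$ is a finite mixture. It defines a random pair $(f,D)$ with $\mathbb E\,(D[fg])^2\le\gamma^2$ for all $g$, and hence $\mathbb E\,|D[fg]|\le\gamma$. Replacing $D$ by $(1-\gamma)D+\gamma U$ gives full support and the bound $2\gamma$. ∎

The next lemma is essentially Lemma 5 of Kanade, Valiant and Vaughan (2010).

**Lemma 6.** *Let $0<b\le\varepsilon$, and suppose the mutator lists the parent first. Suppose that, whenever the parent has loss above $\varepsilon$, the list contains with probability at least $1-b/100$ a candidate that lowers the loss by at least $b$. Then $\lceil4/b\rceil$ generations give an algorithm that is both $\varepsilon$-monotone and $\varepsilon$-strict, with $\tau=b/8$.*

*Proof.* Use tolerance $b/2$ and samples of size $O(b^{-2}\log(2N))$, so that all estimates are accurate to $b/8$ with probability at least $19/20$. On this event:

- property (A) holds, so the parent is the first neutral candidate;
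- a candidate marked beneficial gains at least $b/4$;
- a candidate that gains at least $b$ is marked beneficial.

Except with a further probability of $1/20$, a candidate gaining $b$ is present whenever the loss exceeds $\varepsilon$. The loss therefore never increases, and it falls by at least $b/4$ per generation until it is at most $\varepsilon$. ∎

Under Valiant's weighted rule, the parent can be placed first throughout the run, with high probability, by giving it all but an inverse-polynomial share of the weight.

For $\theta\in\{\pm1\}^n$, let $\nu_\theta$ be the product distribution on $\{\pm1\}^n$ with mean $\beta\theta$. Writing $\chi_S(x)=\prod_{i\in S}x_i$, its density with respect to $U$ is $\sum_S\beta^{|S|}\chi_S(\theta)\chi_S(x)$.

**Lemma 7.** *Let $q\ge2$ and $64q^2\beta^2\le1$. Fix $g:\{\pm1\}^n\to[0,1]$ and put $M=\max\{U[g],2^{-q}\}$. For uniform $\theta$, we have $|\nu_\theta[g]-U[g]|\le M/2$ with probability at least $1-2^{-q}$.*

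*Proof.* We use the hypercontractive inequalities (O'Donnell, 2014, Chapter 9). For every real function $F$ on the cube, $q\ge2$ and $0\le a\le1$, they state that

$$\|F\|_q^2\le\sum_S(q-1)^{|S|}\hat F(S)^2,\qquad \sum_Sa^{|S|}\hat F(S)^2\le\|F\|_{1+a}^2 .$$

Take $F(\theta)=\nu_\theta[g]-U[g]=\sum_{S\ne\emptyset}\beta^{|S|}\hat g(S)\chi_S(\theta)$. Since $q\beta^2\le1/(64q)$,

$$\|F\|_q^2\le\frac1{64}\sum_Sq^{-|S|}\hat g(S)^2\le\frac1{64}\|g\|_{1+1/q}^2 .$$

Moreover, $\|g\|_{1+1/q}\le M^{q/(q+1)}\le2M$. Thus $\|F\|_q\le M/4$, and Markov's inequality for $|F|^q$ gives the claim. ∎

### A.3 Omitted Proofs

#### Proof of Lemma 1

Suppose first that the algorithm is $\varepsilon$-strict. With probability at least $3/4$, the first list contains a candidate that lowers $L_{+1}$ by at least $\tau$. This candidate is not near, because $\ell$ is $1$-Lipschitz, and it is not harmful in environment $+1$. It therefore violates (R2). The first list of the blind run has the same distribution, which proves this case.

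Now suppose that the algorithm is $\varepsilon$-monotone. Couple the two real runs and the blind run by giving their mutators the same random seeds. With probability at least $1/2$, both real runs satisfy the three conditions of Definition 3. Assume that they do. Assume also, for a contradiction, that every candidate listed by the blind run is regular.

We show by induction that all three runs occupy the same near representation. This holds at $r_0$. If it holds before some generation, the three runs receive the same list. Every near candidate is within distance $\tau$ of the parent in both environments, so (A) makes it neutral in both.

If a real run selects a candidate, that candidate is not harmful in its environment. By (R2) it is near, and hence neutral. It was therefore selected as the first neutral candidate, so it is the first near candidate. There are two cases.

- *The list contains a near candidate.* Both real runs then select from the list, so both select the first near candidate. It is harmful in neither environment, so it lies in $T$ by (R3). By (R1), no earlier candidate lies in $T$. The blind run selects it too.
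- *The list contains no near candidate.* Neither real run selects from the list. By (R1), no candidate lies in $T$. All three runs keep the parent.

The final representation is therefore near. Its loss is at least $2\varepsilon-\tau/2>\varepsilon$, a contradiction. ∎

#### Proof of Lemma 2

Fix any $r_0\in R$. Let $A=\{x:|\varphi_0(x)|\le1-\eta\}$ and $\xi=\bar D(A)$, and assume $\xi>0$. Write $\Delta_r=\varphi_r-\varphi_0$, and consider the blind run for

$$T=\{r:\Delta_r=0\text{ on }A\}.$$

Draw $(f,D)$ from the hard family, independently of this run. Since $\mathbb E\,D(A)=\xi$, we have $D(A)\ge\xi/2$ with probability at least $\xi/2$. Fix such a pair and define

$$f_\sigma=\sigma f,\qquad D_\sigma(x)=\frac{D(x)\,1_A(x)\,\big(1+\sigma f(x)\varphi_0(x)\big)}{Z_\sigma},$$

where $Z_\sigma$ is the normalising constant. Then $Z_\sigma\ge\eta\xi/2$. On $A$, the loss of $\varphi_0$ is at least $\eta^2/4$ for either label. Hence $L_\sigma(r_0)\ge2\varepsilon$ with $\varepsilon=\eta^2/8$.

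For $y\in\{\pm1\}$ we have $(1+y\varphi_0)(y-\varphi_0)=y(1-\varphi_0^2)$. Combining this with Eq. (1) gives

$$4Z_\sigma\big(L_\sigma(r)-L_\sigma(r_0)\big)=D[1_A\Delta_r^2]+\sigma D[fg_r], \tag{3}$$

where $g_r=1_A\big(\varphi_0\Delta_r^2-2(1-\varphi_0^2)\Delta_r\big)$. The function $g_r$ does not depend on $(f,D)$, and $|g_r|\le8$.

We claim that $r$ is regular whenever $|D[fg_r]|\le\eta\xi\tau^2/16$.

- (R1) holds because both distributions are supported on $A$.
- For (R2), suppose $r$ is not harmful in one of the environments. Eq. (3) gives $D[1_A\Delta_r^2]\le|D[fg_r]|$. For both $\sigma$, it follows that $D_\sigma[\Delta_r^2]\le2|D[fg_r]|/Z_\sigma\le\tau^2/4$. By Cauchy–Schwarz, $r$ is near.
- For (R3), let $r\notin T$. Since $D$ has full support, $D[1_A\Delta_r^2]>0$. The right-hand side of Eq. (3) is then positive for at least one $\sigma$.

By Lemma 1, with overall probability at least $\xi/4$, the blind run lists some $r$ with $|D[fg_r]|>\eta\xi\tau^2/16$. On the other hand, condition on the blind run and apply Markov's inequality to each of its at most $N$ candidates. This gives

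$$\frac\xi4\le N\cdot\frac{8\delta}{\eta\xi\tau^2/16},$$

which rearranges to $\xi^2\le512N\delta/(\eta\tau^2)$. ∎

#### Proof of Lemma 3

Write $h_r=\operatorname{sgn}\varphi_r$ and $u_r=1-|\varphi_r|=|\varphi_r-h_r|$. Suppose, for a contradiction, that $\bar D[u_r]\le\kappa$ for every $r\in R$. Fix any $r_0$, write $h_0$ and $u_0$ for its two functions, and set

$$S_r=\{x:h_r(x)\ne h_0(x)\},\qquad\lambda=\frac\tau{16},\qquad\zeta=\frac\lambda{8N},\qquad T=\{r:\bar D(S_r)\le\zeta\}.$$

Draw $(f,D)$ from the hard family, independently of the blind run for $T$. Let $f_\sigma=\sigma f$ and

$$D_\sigma=\frac{D+(D+\lambda\bar D)\,1_{\{\sigma f=h_0\}}}{Z_\sigma}.$$

Then $1\le Z_\sigma\le3$ and $Z_\sigma D_\sigma\le2D+\lambda\bar D$.

With probability at least $1-10\delta$, we have $|D[f\varphi_0]|\le1/10$. On this event,

$$L_\sigma(r_0)\ge\frac13D[\ell(\sigma f,\varphi_0)]\ge\frac13\Big(\frac14-\frac1{20}\Big)=\frac2{30}.$$

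By Lemma 1, the blind run lists an irregular candidate with overall probability at least $(1-10\delta)/2>0.49$.

We now bound this probability from above. Define

$$\rho_r=\tfrac32\big|D[fh_01_{S_r}]\big|+(2D+\lambda\bar D)[u_r+u_0].$$

For each fixed $r$, we have $\mathbb E\,\rho_r\le\frac32\delta+6\kappa\le7.5\kappa$. For $y\in\{\pm1\}$,

$$\ell(y,h_r)-\ell(y,h_0)=yh_01_{S_r},\qquad\big(1+1_{\{y=h_0\}}\big)\,yh_0=\tfrac12+\tfrac32yh_0 .$$

Replacing $\varphi_r$ by $h_r$ changes the pointwise loss by at most $u_r$. Therefore

$$Z_\sigma\big(L_\sigma(r)-L_\sigma(r_0)\big)\ge\tfrac12D(S_r)+\lambda\bar D\big(S_r\cap\{\sigma f=h_0\}\big)-\rho_r. \tag{4}$$

Since $|\varphi_r-\varphi_0|\le2\cdot1_{S_r}+u_r+u_0$, we also have

$$D_\sigma[\,|\varphi_r-\varphi_0|\,]\le4D(S_r)+2\lambda+\rho_r. \tag{5}$$

Call $r$ *typical* if $\rho_r\le\lambda\zeta/2$ and, in case $r\in T$, also $D(S_r)\le\lambda$. A typical $r$ is regular:

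- If $r\in T$, then Eq. (5) is at most $7\lambda\le\tau/2$. This gives (R1).
- If $r$ is not harmful in some environment, then Eq. (4) gives $D(S_r)\le2\rho_r\le\lambda$. By Eq. (5), $r$ is near. This gives (R2).
- If $r\notin T$, then $\bar D(S_r\cap\{\sigma f=h_0\})>\zeta/2$ for some $\sigma$, and Eq. (4) is positive for that $\sigma$. This gives (R3).

Note that $\lambda\zeta=\tau^2/(2048N)$. By Markov's inequality, a fixed $r$ fails to be typical with probability at most

$$\frac{15\kappa}{\lambda\zeta}+\frac\zeta\lambda=\frac{0.3072}N+\frac{0.125}N .$$

The blind run thus lists an irregular candidate with probability below $0.44$, a contradiction. ∎

#### Proof of Theorem 1

*Necessity of the margin.* Assume (b), or assume (c) with $C$ closed under negation. Then a single $R$ carries an $\varepsilon$-admissible algorithm for every $\varepsilon\le1/10$. Let $(N_0,\tau_0)$ be the parameters at accuracy $1/30$. Put $\kappa=\tau_0^2/(10^5N_0^2)$ and $\eta=\kappa/2$. Let $(N_1,\tau_1)$ be the parameters at accuracy $\eta^2/8$. Then $1/\eta$, $N_1$ and $1/\tau_1$ are polynomial in $n$.

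Take the hard family of Lemma 5, with $\delta=2\gamma(C)$, and suppose that $\delta\le\eta^3\tau_1^2/(512N_1)$. Lemma 2 gives $\bar D(|\varphi_r|\le1-\eta)\le\eta$ for every $r\in R$. Hence $\bar D[\,1-|\varphi_r|\,]\le2\eta=\kappa$ for every $r\in R$. Since also $\delta\le\kappa$, this contradicts Lemma 3. We conclude that

$$\gamma(C)>\frac{\eta^3\tau_1^2}{1024\,N_1},$$

which is (a).

*Sufficiency of the margin.* This direction is due to Feldman (2011), and we give a dimension-free version for completeness. Let $\Phi$ and $w_f$ attain the margin $\gamma=\gamma(C)$. Let $R$ consist of all functions $X\to[-1,1]$, and put $a=\gamma\varepsilon/2$. To mutate $\varphi$, draw a standard Gaussian vector $z$, set $g(x)=\operatorname{sgn}\langle z,\Phi(x)\rangle$, and clip $\varphi+ag$ to $[-1,1]$.

The Gaussian sign identity gives

$$f(x)\,\mathbb E\big[\operatorname{sgn}\langle z,w_f\rangle\,g(x)\big]=\frac2\pi\arcsin\frac{f(x)\langle w_f,\Phi(x)\rangle}{\|\Phi(x)\|}\ge\frac\gamma2 .$$

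Let $Y=D[(f-\varphi)g]$, and suppose $L(\varphi)>\varepsilon$. Since $f-\varphi=f\,|f-\varphi|$ and $|f-\varphi|\ge2\ell(f,\varphi)$, we get $\mathbb E|Y|\ge\gamma L(\varphi)\ge2a$. The variable $Y$ is symmetric and $|Y|\le2$, so $\Pr(Y\ge a)\ge a/4$.

When $Y\ge a$, Eq. (1) shows that $\varphi+ag$ lowers the loss by at least $b=a^2/4$. Clipping cannot increase the loss. A list consisting of the parent and $\lceil(4/a)\ln(100/b)\rceil$ independent mutations therefore satisfies Lemma 6. This proves (b) and (c). ∎

#### Proof of Theorem 2

Fix an environment with $f\in\mathrm{DL}$, and a representation $(h,c)$ with loss above $\varepsilon$. Let $E=\{x:h(x)\ne f(x)\}$ and $e=D(E)$. The pointwise loss is $1-u_c+u_c^2/4$ on $E$ and $u_c^2/4$ elsewhere. Hence

$$L(h,c)=e-\alpha\Psi(c)+\tfrac14D[u_c^2],\qquad\Psi(c)=D(E\cap c)+\frac{|c|\,e}{4n}. \tag{6}$$

Since $0\le u_c\le5\alpha/4$, the term $\frac14D[u_c^2]$ lies in $[0,\alpha^2/2]$. In particular $e\ge\varepsilon/2$, so $e/(8n)\ge\alpha$. We show that some candidate of Algorithm 2 lowers the loss by at least $\alpha^2/2$.

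*Case 1: $D(E\cap c)\le e/2$.* Then $\Psi(c)\le3e/4$, while $\Psi(X)=e$. Moving to $(h,X)$ raises $\Psi$ by at least $e/4\ge\alpha$. By Eq. (6), the loss falls by at least $\alpha^2-\alpha^2/2$.

*Case 2: some half $c'$ of $c$ has $D(E\cap c')\le e/(8n)$.* Moving to the opposite half $c\setminus c'$ raises $\Psi$ by at least $e/(4n)-e/(8n)\ge\alpha$. The loss again falls by at least $\alpha^2/2$.

*Case 3: neither case applies.* Then $c$ and each of its halves meet $E$ in mass at least $\alpha$. Consider the first rule of $f$ whose literal is not identically false on $c$, treating the default label as a rule whose literal is always true. The part $c'$ of $c$ on which this literal holds is either $c$ or a half of $c$. The target is constant on $c'$, since no earlier rule fires there.

Overwrite $h$ by this constant on $c'$. The error set becomes $E\setminus c'$, and $u_c$ is unchanged. The loss falls by $D[(1-u_c)1_{E\cap c'}]\ge\alpha/2\ge\alpha^2/2$.

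Lemma 6 now applies with $b=\alpha^2/2=\varepsilon^2/(512n^2)$. Each list has at most $6n+4$ entries. Each generation adds at most one rule to $h$, so the running time is polynomial. ∎

#### Proof of Theorem 3

Let $n$ be large, $\eta=1/n$ and $\varepsilon=\eta^2/8$. Suppose some $R$ carries an $\varepsilon$-monotone or $\varepsilon$-strict algorithm for $\mathrm{DL}\cup\mathrm{MAJ}$, with $N$ and $1/\tau$ polynomial in $n$. We write $\mathrm{negl}$ for quantities bounded by $n^{-\omega(1)}$, uniformly over $r\in R$.

**Step 1: all hypotheses are almost Boolean.** By Eq. (2) and Lemma 5, $\mathrm{DL}$ has a $\delta$-hard family with $\delta=2^{-\Omega(n^{1/3})}$. Apply the same uniformly random sign changes of the coordinates to $f$ and $D$. The family remains $\delta$-hard, and its mean marginal becomes $U$. By Lemma 2, there is a negligible $\xi>0$ such that

$$U\big(|\varphi_r|\le1-\eta\big)\le\xi\quad\text{for all }r\in R. \tag{7}$$

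**Step 2: the starting point.** Define $J(r)=U[1_{\{\varphi_r<0\}}(2+\varphi_r)]$, and choose $r_0$ with $J(r_0)\ge\sup_rJ(r)-\xi$. Let

$$A=\{\varphi_0<-1+\eta\},\quad u=1+\varphi_0,\quad\Delta_r=\varphi_r-\varphi_0,\quad a_r=U[1_A\Delta_r],\quad v_r=U[1_A\Delta_r^2].$$

On $A$ we have $0\le u<\eta$. By Eq. (7),

$$J(r_0)\le U[1_A(2+\varphi_0)]+2\xi\le(1+\eta)U(A)+2\xi .$$

The constant $-1$ belongs to $\mathrm{MAJ}$, so some $r\in R$ has loss at most $\varepsilon$ against it under $U$. This $r$ has $J(r)\ge1-4\varepsilon$. It follows that $U(A)=1-o(1)$.

On $A\cap\{\varphi_r\ge0\}$ we have $2+\varphi_r\le3\le4\Delta_r^2$. Thus $J(r)\ge U[1_A(2+\varphi_r)]-4v_r$ for every $r$. Comparing this with $J(r)\le J(r_0)+\xi$ gives

$$a_r\le4v_r+3\xi\quad\text{for all }r\in R. \tag{8}$$

**Step 3: the environments.** Set

$$m=\ln n,\qquad\beta=\frac m{\sqrt n},\qquad d=\Big\lfloor\frac{\ln n}{4\ln\ln n}\Big\rfloor,\qquad w=\frac1{32}.$$

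Then $m^{2d}\le\sqrt n$, and $\beta^d$ is negligible. For $\theta\in\{\pm1\}^n$, let $f_\theta\in\mathrm{MAJ}$ equal $1$ exactly when $\theta\cdot x\le\beta n/2$. Define

$$G_\theta=\{x:|\theta\cdot x|\le\beta n/2\},\qquad P_\theta(x)=\sum_{|S|\le d}\beta^{|S|}\chi_S(\theta)\chi_S(x).$$

We first bound $P_\theta$ on $G_\theta$. For $x\in G_\theta$ and complex $z$ with $|z|=1/(m\sqrt n)$,

$$\Big|\prod_i(1+z\theta_ix_i)\Big|^2\le\exp\big(2|z|\,|\theta\cdot x|+n|z|^2\big)\le\exp(2).$$

By Cauchy's estimate, the coefficient of $z^j$ in this product has modulus at most $3(m\sqrt n)^j$. Hence $|P_\theta(x)|\le3\sum_{j\le d}m^{2j}\le6\sqrt n$. In particular, $|uP_\theta|\le w/2$ on $A\cap G_\theta$.

Define the non-negative measure

$$\mu_\theta=1_{A\cap\{f_\theta=-1\}}\,\nu_\theta+1_{A\cap G_\theta}\,\frac{w+uP_\theta}{2-u}\,U .$$

Let $Z$ be its mass, and consider the environment $(f_\theta,\mu_\theta/Z)$. The first part of $\mu_\theta$ has label $-1$, and the second has label $+1$.

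On $A\cap G_\theta$, the second part has density between $w/4$ and $2w$ with respect to $U$. By Hoeffding's inequality, $U(X\setminus G_\theta)$ and $\nu_\theta(f_\theta=1)$ are at most $2\exp(-m^2/8)$, which is negligible. So $U(A\cap G_\theta)\ge1/2$, the second part has mass at least $1/256$, and $1/256\le Z\le2$. On the second part, $\varphi_0$ has pointwise loss at least $1/2$. Therefore $L(r_0)\ge1/1024\ge2\varepsilon$.

**Step 4: the loss of a fixed candidate.** By Eq. (1), four times the change in pointwise loss is $\Delta_r^2+2u\Delta_r$ for label $-1$. For label $+1$, it is $\Delta_r^2-2(2-u)\Delta_r$.

In the linear terms, we may drop the restrictions to $\{f_\theta=-1\}$ and $G_\theta$ at negligible cost. This follows from the tail bounds in Step 3 and Cauchy–Schwarz, since $U[P_\theta^2]\le\sum_{j\le d}m^{2j}\le n$. We obtain

$$4Z\big(L(r)-L(r_0)\big)\ge\mu_\theta[\Delta_r^2]+2(\nu_\theta-P_\theta U)[1_Au\Delta_r]-2wa_r-\mathrm{negl}. \tag{9}$$

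Fix $r$ and draw $\theta$ uniformly. The function $g=1_Au\Delta_r$ does not depend on $\theta$, and $|g|\le2$. By Parseval's identity,

$$\mathbb E_\theta\big((\nu_\theta-P_\theta U)[g]\big)^2=\sum_{|S|>d}\beta^{2|S|}\hat g(S)^2\le4\beta^{2d}.$$

So the second term on the right of Eq. (9) is negligible, except with negligible probability.

Next, apply Lemma 7 to $1_A\Delta_r^2/4$ with $q=n^{1/4}$. Together with the bounds of Step 3, it shows that, except with negligible probability,

$$\tfrac12v_r-\mathrm{negl}\le\mu_\theta[\Delta_r^2]\le2v_r+\mathrm{negl}.$$

Substituting these bounds and Eq. (8) into Eq. (9), and using $Z\ge1/256$, gives

$$4Z\big(L(r)-L(r_0)\big)\ge\tfrac14v_r-\mathrm{negl},\qquad\frac{\mu_\theta[\Delta_r^2]}Z\le512\,v_r+\mathrm{negl}. \tag{10}$$

**Step 5: the blind run.** Let $T=\{r:v_r\le\tau^2/4096\}$, which contains $r_0$ and does not depend on $\theta$. Take both environments in Lemma 1 to be $(f_\theta,\mu_\theta/Z)$.

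Suppose Eq. (10) holds for $r$. If $r\in T$, then $r$ is near by Cauchy–Schwarz. If $r\notin T$, then $r$ is harmful. In either case $r$ is regular.

The blind run is independent of $\theta$ and lists at most $N$ candidates. It therefore lists an irregular candidate with negligible probability, averaged over $\theta$. By Lemma 1, this probability is at least $1/2$ for every $\theta$. This contradiction proves the theorem. ∎
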